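# FRACTIONAL DOMINATION AND THE SAMPLE COMPLEXITY OF ROBUST MULTI-AGENT REINFORCEMENT LEARNING WITH MEMORYLESS EXPLORATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decentralized robust Q-learning has been reported to match centralized learning when both use the same behavior policy. A network, however, cannot execute every behavior policy. We determine the worst-case cost of this restriction for memoryless exploration, in which each joint action is drawn using fresh private randomness and $\rho$ rounds of neighbor communication. Let $\nu$ be the fractional distance-$\rho$ domination number of the network. Consider kernels with at most $S\ge4\nu$ states and diameter at most $D$, where $D$ exceeds a fixed polynomial in the table size, the horizon and the inverse accuracy. The behavior policy may be tailored to the kernel. If $\nu=1$, polynomially many samples suffice. On every other network, the optimal sample complexity is $D^{\Theta(\nu\log S/\log 2\nu)}$. The exponent is $(1+o(1))\nu\log S/\log\nu$ when $\nu$, $\log S/\log\nu$ and $\log D/\log S$ all diverge. A shared signal with $L\ge2$ values changes the exponent to $\Theta(\log S/\log L)$, provided that $S\ge2(L+1)$ and each agent has more than $L$ actions.

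***Index Terms*—** Robust Markov decision process, decentralized exploration, lower bound, sample complexity, shared randomness

## 1. INTRODUCTION

In collaborative multi-agent reinforcement learning, $N$ networked agents control a common system and learn from one trajectory. The multi-agent robust Q-learning (MARQ) algorithm of [1] extends the robust Q-learning of [2] to this setting. Apart from a consensus term, its stated sample complexity is
$$\tilde O\left(\frac1{\mu_{\min}}\left(\frac1{(1-\gamma)^5\epsilon^2}+\frac{t_{\rm mix}}{1-\gamma}\right)\right),$$
where $\mu_{\min}$ is the least stationary probability of a state-action pair. This is also the centralized expression. But the agents in [1] randomize independently, whereas a central controller can correlate their actions. The two may therefore attain very different values of $\mu_{\min}$.

Later work has analyzed distributed Q-learning [3], and has sharpened the horizon and mixing terms of standard and robust Q-learning [4, 5]. These results take the coverage of the behavior policy as given. The lower bound for robust Markov games in [6] uses a generative model and is polynomial. Shared randomness is known to improve the payoff of a team [7, 8], which is a different objective from coverage. Single-agent methods for coverage [9, 10] mix policies, and the policies of a network are not closed under mixing. We know of no earlier result that determines the attainable coverage from the communication graph.

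We make three contributions, all for memoryless behavior policies and in the parameter ranges of Theorem 2.

First, we prove a lower bound for every network and every estimator. It is superpolynomial unless some agent can reach all the others within one time step, and so act as a fusion center. In the model of [1] the exponent has order $N\log S/\log N$. No change to the step size, update rule or consensus scheme of MARQ can avoid it.

Second, we construct a matching behavior policy for every kernel of finite diameter. The exponent is thus governed by the fractional domination number, and we identify its leading constant. The construction uses the kernel. It shows that the lower bound is tight, and is not a method for exploring an unknown environment.

Third, we determine how the exponent falls when a few shared random bits are available at each step.

Our lower bound uses Finner's inequality [11]. Its application to network correlations, and the product-of-bits distributions that saturate it, appear in [12]. Our upper bound adapts the ideas of random ranks [13] and heavy paths [14] to stochastic transitions.

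## 2. PROBLEM MODEL

We use the model of [1]. The agents are the nodes of a graph $\mathcal G$. They all observe the state and the joint action, and agent $i$ observes its own reward $r^{(i)}(s,a)$. Let $\bar r$ be the average reward, $\hat p$ the nominal kernel and $\gamma\in(0,1)$ the discount factor. Under $R$-contamination with $R\in[0,1]$, the optimal robust Q-function is the unique solution of
$$Q^*(s,a)=\bar r(s,a)+\gamma(1-R)\sum_{s'}\hat p(s'|s,a)V^*(s')+\gamma R\min_{s'}V^*(s'),\tag{1}$$
where $V^*(s)=\max_aQ^*(s,a)$.

**Assumption 1.** *The graph $\mathcal G$ is connected and has $N\ge2$ nodes. Agent $i$ has action set $\{0,\dots,A_i-1\}$ with $A_i\ge2$. Rewards are deterministic and lie in $[0,1]$.*

**Assumption 2.** *The state space $\mathcal S$ has at most $S$ elements, where $S\ge2$. The diameter of $\hat p$ is at most $D\ge1$: from any state, any other state can be reached by some policy in expected time at most $D$.*

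Write $A=\prod_iA_i$, and let $\mathsf u$ be the uniform distribution on joint actions. Let $f_k(s)\le D$ be the least expected time to reach $k$ from $s$. A deterministic stationary policy $\sigma_k$ attains it, and
$$\sum_{s'}\hat p(s'|s,\sigma_k(s))f_k(s')=f_k(s)-1\qquad(s\ne k).\tag{2}$$

Fix an integer $\rho\ge0$. Let $\mathcal N_\rho(i)$ be the set of agents within distance $\rho$ of $i$, including $i$. A distribution on joint actions is *local* if it can be generated from independent random variables $\xi_1,\dots,\xi_N$, with each $a^{(i)}$ a function of $(\xi_j)_{j\in\mathcal N_\rho(i)}$. This describes $\rho$ rounds of communication with messages of any length.

Let $\Pi_L$ consist of the stationary policies $\pi$ for which each $\pi(\cdot|s)$ is a mixture of at most $L$ local distributions. The mixture index is a shared signal, whose law may depend on $s$. The behavior policies of [1] are the case $L=1$, $\rho=0$. Only the behavior policy is restricted. The estimator may use unlimited memory and communication.

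Let $T_L^*$ be the least $T$ with the following property. For every kernel satisfying Assumption 2, there are a policy in $\Pi_L$ and an estimator such that, for all rewards and initial states, $T$ transitions give $\|\hat Q-Q^*\|_\infty\le\epsilon$ with probability at least $3/4$.

The *fractional distance-$\rho$ domination number* is the value of the dual linear programs
$$\nu=\min_{\psi\ge0}\Big\{\sum_j\psi_j:\sum_{j\in\mathcal N_\rho(i)}\psi_j\ge1\ \ \forall i\Big\}=\max_{\chi\ge0}\Big\{\sum_i\chi_i:\sum_{i\in\mathcal N_\rho(j)}\chi_i\le1\ \ \forall j\Big\}.\tag{3}$$
For $\rho=0$ we have $\nu=N$. If some $\mathcal N_\rho(j)$ contains all agents, then $\nu=1$ and every distribution is local. Otherwise $\chi_i=1/(N-1)$ is feasible, so $\nu\ge N/(N-1)$.

We will use the following form of Finner's inequality.

**Theorem 1** ([11])**.** *Let $\xi_1,\dots,\xi_N$ be independent, and let the event $E_i$ depend only on $(\xi_j)_{j\in\mathcal N_\rho(i)}$. For every feasible $\chi$ in (3), $\Pr(\bigcap_iE_i)\le\prod_i\Pr(E_i)^{\chi_i}$.*

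## 3. SAMPLE COMPLEXITY UNDER LOCAL EXPLORATION

We state the results first and then prove them. Assumption 1 holds throughout, and all implied constants are absolute.

**Theorem 2** (Sample Complexity)**.** *Let $0<\epsilon<1/2$ and $D\ge\max\{(SA)^2,\,1/((1-\gamma)\epsilon)\}$.*

*a. If $\nu=1$, then $T_1^*\le D^{O(1)}$.*

*b. If $\nu>1$ and $S\ge4\nu$, then*
$$T_1^*=D^{\Theta(\nu\log S/\log2\nu)}.$$
*If moreover $\nu$, $\log S/\log\nu$ and $\log D/\log S$ tend to infinity, then*
$$T_1^*=D^{(1+o(1))\,\nu\log S/\log\nu}.$$

*c. If $\nu>1$, $L\ge2$, $S\ge2(L+1)$ and all $A_i>L$, then $T_L^*=D^{\Theta(\log S/\log L)}$.*

This follows from two explicit bounds.

**Theorem 3** (Lower Bound)**.** *Let $\nu>1$, $\epsilon<1/2$ and $K=D/(NS)>1$. Consider either of the following cases, with integers $n,h\ge1$.*

*a. $L=1$, $\ 2(n+1)^h\le S$, and $\kappa=h\nu\big(1-(1-1/\nu)^n\big)$.*

*b. $L\ge2$, all $A_i>L$, $\ 2(L+1)^h\le S$, and $\kappa=h$.*

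*Then there is a kernel satisfying Assumption 2 on which every policy in $\Pi_L$ has $\mu_{\min}\le K^{-\kappa}$. Moreover $T_L^*\ge K^\kappa/2$, even if the estimator knows the kernel and observes the rewards of all agents.*

**Theorem 4** (Upper Bound)**.** *Let $\hat p$ satisfy Assumption 2, and put $M=\max\{4D,S,A\}$.*

*a. For every real $b\ge2$, some policy in $\Pi_1$ has*
$$1/\mu_{\min}\le M^{200\,b\log_2S}\,(4DN)^{\nu(3+\log_bS)}.$$

*b. For every $L\ge2$, some policy in $\Pi_L$ has $1/\mu_{\min}\le M^{10\lceil\log_L(2S^2)\rceil+8}$.*

### 3.1. What a network can sample

The two programs in (3) give the two halves of the next lemma. Write $\mathbf c=(c,\dots,c)$ for the joint action in which all agents choose $c$.

**Lemma 1.** *a. Let $\nu>1$, let $q$ be local, and let $I$ be a set of actions available to every agent. Put $z=1-\sum_{c\in I}q(\mathbf c)$. Then $q(\mathbf c)\le(2Nz)^\nu$ for all but at most one $c\in I$.*

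*b. For every joint action $a$ there are local distributions $q_{a,t}$, continuous in $t\in(0,1]$, with*
$$q_{a,1}=\mathsf u,\qquad q_{a,t}(a)\ge1-Nt,\qquad\min_{a'}q_{a,t}(a')\ge t^\nu/A.$$

*Proof.* a. Let $\chi$ be optimal in (3), let $q_i$ be the marginals of $q$, and put $t_c=q(\mathbf c)^{1/\nu}$. Theorem 1 and the AM-GM inequality give
$$t_c\le\prod_iq_i(c)^{\chi_i/\nu}\le\sum_i\frac{\chi_i}\nu q_i(c).$$
Hence $\sum_{c\in I}t_c\le1$, and $z\ge\sum_{c\in I}(t_c-t_c^\nu)$. All but at most one $c$ have $t_c\le1/2$. For these, $\nu-1\ge1/N$ gives
$$z\ge t_c(1-2^{1-\nu})\ge t_c(1-2^{-1/N})\ge t_c/(2N).$$

b. Let $\psi$ be optimal in (3). Agent $j$ draws a bit that equals one with probability $t^{\psi_j}$. Agent $i$ acts uniformly at random if all bits in $\mathcal N_\rho(i)$ equal one, and otherwise plays $a^{(i)}$. Each agent randomizes with probability at most $t$. All bits equal one with probability $t^\nu$. □

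### 3.2. Proof of Theorem 3

*The kernel.* The states are the nodes of a rooted tree, together with a start state $o$. Internal nodes are called gates. The children of a gate are indexed by $I=\{0,1\}$ in case a, and by $I=\{0,\dots,L\}$ in case b. Put $H=2NK=2D/S$. The transitions are as follows.

- From $o$, every action leads to the root.
- From a leaf, every action leads to $o$.
- At a gate, action $\mathbf c$ with $c\in I$ moves to child $c$ with probability $1/H$, and otherwise stays. Every other action leads to $o$.

In case a, define the trees $\mathcal T_j$ recursively, starting from a single leaf $\mathcal T_0$. The tree $\mathcal T_j$ begins with a *spine*, which is a path of $n$ binary gates. Each of the $n+1$ edges leaving the spine enters a separate copy of $\mathcal T_{j-1}$. We use $\mathcal T_h$. In case b, we use the complete $(L+1)$-ary tree of depth $h$.

In both cases there are at most $S$ states, and the depth is at most $S/2-1$. Any other state can reach $o$ in one step. So the diameter is at most $2+(S/2-1)H\le D$.

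*One gate.* Fix a policy in $\Pi_L$, and let $q$ be its action distribution at a gate. Define $z$ as in Lemma 1, and put $v=1-z+Hz\ge\max\{1,Hz\}$. The probability of leaving the gate through child $c$ is
$$p_c=\frac{q(\mathbf c)/H}{(1-z)/H+z}=\frac{q(\mathbf c)}v,\qquad\text{and}\qquad 2Nz\le\frac vK.\tag{4}$$
Give this edge the cost $-\log_Kp_c\ge0$. We claim that some path from the root to a leaf costs at least $\kappa$.

*Case a.* Write $v=K^e$ with $e\ge0$. By (4) and Lemma 1a, both edges of the gate cost at least $e$, and one costs at least $\nu-(\nu-1)e$.

Consider a spine whose gates have parameters $e_1,\dots,e_n$. Let $C$ be the largest cost of a path that starts at its first gate and ends with an edge leaving it. We show that
$$C\ge\nu\big(1-(1-1/\nu)^n\big).\tag{5}$$
We may assume $C<\nu$. Let $E_i$ be the cost of reaching gate $i$, so that $E_1=0$. Let $E_{n+1}$ be the cost of reaching one fixed child of gate $n$. Both children of every gate are reached at cost at most $C$, so
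$$E_i+\nu-(\nu-1)e_i\le C,\qquad E_{i+1}\ge E_i+e_i.$$
Thus $\Delta_i=\nu-C+E_i$ satisfies $\Delta_{i+1}\ge\Delta_i\,\nu/(\nu-1)$. Since $\Delta_1=\nu-C$ and $\Delta_{n+1}\le\nu$, we obtain (5). Taking the costliest exit from each of $h$ successive spines proves the claim.

*Case b.* The distribution $q$ has at most $L$ local components $q_l$, with corresponding values $z_l$. Each component has at most one exceptional $c$ in Lemma 1a, so some $c\in I$ is exceptional for none. For this $c$,
$$q_l(\mathbf c)\le\min\{1,(2Nz_l)^\nu\}\le2Nz_l.$$
Averaging gives $q(\mathbf c)\le2Nz$, so $p_c\le1/K$. Following such an edge at each of $h$ levels proves the claim.

*Estimation.* We have found a leaf $\ell$ that each excursion from $o$ visits with probability at most $K^{-\kappa}$. Hence $\mu_{\min}\le K^{-\kappa}$. A trajectory of length $T$ from $o$ visits $\ell$ with probability at most $TK^{-\kappa}$.

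For $c\in\{0,1\}$, consider the rewards $r^{(i)}(s,a)=1\{s=\ell,\ a^{(1)}=c\}$ for all $i$. Transitions from $\ell$ do not depend on the action. By (1), $Q^*(\ell,\mathbf0)-Q^*(\ell,\mathbf1)$ equals $1$ for one reward function and $-1$ for the other. No estimate is within $\epsilon$ of both Q-functions.

Success with probability $3/4$ in both instances therefore requires the two data distributions to be at total variation distance at least $1/2$. The data agree unless $\ell$ is visited, so $TK^{-\kappa}\ge1/2$. □

### 3.3. Proof of Theorem 4

We first build a policy that reaches every state from a fixed state $o$. We then modify it so that no part of the state space traps the chain. If there is only one state, $\mathsf u$ suffices, so assume there are at least two.

Put $\alpha=1-1/(4D)$ and $\beta=\alpha^2$. The *weight* of a path $(x_0,a_0,\dots,x_t)$ is $\beta^t\prod_{i<t}\hat p(x_{i+1}|x_i,a_i)$. For a deterministic policy $\sigma$ and $B\subseteq\mathcal S$, let $g_B^\sigma(x,a;y)$ be the total weight of the paths of length $t\ge1$ that

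- start with the pair $(x,a)$ and then follow $\sigma$;
- have $x_1,\dots,x_t\in B$ and $x_t=y$.

We omit $\sigma$ when it is clear. Since $1/(1-\beta)\le4D$,
$$1+\sum_yg_B(x,a;y)\le M.\tag{6}$$
For $y\in C\subseteq B$, splitting a path at its last visit to $B\setminus C$ after time zero gives
$$g_B(x,a;y)=g_C(x,a;y)+\sum_{z\in B\setminus C}g_B(x,a;z)\,g_C(z,\sigma(z);y).\tag{7}$$

**Lemma 2** (Pruning)**.** *Given $\sigma,x,a,B$ and $\theta>0$, there is $B'\subseteq B$ such that $g_{B'}(x,a;y)\ge\theta$ for all $y\in B'$. The set $B'$ contains every $y$ with $g_B(x,a;y)\ge M^2\theta$.*

*Proof.* Repeatedly delete a state whose current value is below $\theta$. By (6) and (7), each deletion lowers any other value by at most $M\theta$. A value that starts at $M^2\theta$ or more is still at least $M\theta$ after $S-1$ deletions. □

For $k\ne o$, Jensen's inequality gives $g^{\sigma_k}_{\mathcal S}(o,\sigma_k(o);k)\ge\beta^D\ge1/2$. By (6) and (7), this value remains at least $1/(2M)\ge M^{-2}$ when $\mathcal S$ is replaced by $\mathcal S\setminus\{o\}$. Lemma 2 therefore gives a *block* $B_k\subseteq\mathcal S\setminus\{o\}$ containing $k$, with
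$$g^{\sigma_k}_{B_k}(o,\sigma_k(o);y)\ge M^{-4}\qquad(y\in B_k).\tag{8}$$
Overlapping blocks may ask for different actions at the same state. The next lemma keeps only $m$ of these requests.

**Lemma 3** (Ranking)**.** *Let $m\ge1$ be an integer and $J=\lceil\log_{m+1}(2S^2)\rceil$. There are cells $C_k\subseteq B_k$ such that each state other than $o$ lies in at least one and at most $m$ cells, and the following holds. Call $x\to y$ a link if*
$$g^{\sigma_k}_{C_k}(x,\sigma_k(x);y)\ge M^{-7}\quad\text{for some }k.$$
*Then every state is reached from $o$ by at most $J$ links.*

*Proof.* Order the labels $k\ne o$ uniformly at random. Put $s$ in $C_k$ if $k$ is among the first $m$ labels whose blocks contain $s$. The cell $C_k$ depends only on $k$ and on the *set* of labels that precede it.

From a state $y_0$, run the following backward process until it reaches $o$. Given $y_i\ne o$, let $k_i$ be the first label whose block contains $y_i$, so that $y_i\in C_{k_i}$. Expand the quantity (8) for $k=k_i$ and $y=y_i$ by (7), with $C=C_{k_i}$. Choose one term with probability proportional to its value. Set $y_{i+1}=o$ for the first term, and $y_{i+1}=z$ for the term indexed by $z$.

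Let $P_i$ be the set of labels preceding $k_i$, and let $r_i=|P_i|+1$. Put $r_i=0$ once the process has reached $o$. Conditionally on $(y_j,k_j,P_j)_{j\le i}$, the order within $P_i$ is uniform. This follows by induction. The law of $y_{i+1}$ does not depend on that order, and specifying $k_{i+1}$ and $P_{i+1}$ does not constrain the order within $P_{i+1}$.

If $y_{i+1}\ne o$, then $y_{i+1}\in B_{k_i}\setminus C_{k_i}$. It therefore lies in the blocks of some $t\ge m$ labels of $P_i$. The first of these has expected rank $r_i/(t+1)$. Hence $\mathbb Er_{i+1}\le\mathbb Er_i/(m+1)$, and
$$\Pr(\text{more than }J\text{ steps})\le\mathbb Er_J\le S(m+1)^{-J}\le1/(2S).$$
Summing over $y_0$, we can fix an order under which this probability is at most $1/2$ for every $y_0$.

By (6) and (8), a step chooses a term whose $g_C$ factor is below $M^{-7}$ with probability at most $M\cdot M^{-7}/M^{-4}=M^{-2}$. The ranks strictly decrease, so there are at most $S$ steps. Such a term is thus ever chosen with probability at most $1/4$. Some realization has at most $J$ steps and chooses no such term. Reversed, it is the required sequence of links. □

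For a policy $\pi$, define the discounted occupancy
$$d^\pi(y)=\sum_{t\ge0}\alpha^t\Pr(s_t=y\mid s_0=o,\pi).$$
Then $d^\pi(o)\ge1$ and $d^\pi(y)\le M$. Put $\eta=1/(4DN)$, so that $q_{a,\eta}(a)\ge\alpha$.

There are two ways to leave a deterministic policy $\sigma$ at a state $s$. Playing $q_{\sigma(s),\eta}$ barely disturbs the paths that follow $\sigma$, but a deviation may cost a factor $\eta^\nu$. Playing $\mathsf u$ makes deviations cheap, but penalizes every path through $s$. The next lemma balances the two, and is the source of the factor $1/\log\nu$.

**Lemma 4** (Reaching)**.** *For every $b\ge2$ there is a stationary policy $\pi_0$, each of whose action distributions is $\mathsf u$ or some $q_{a,\eta}$, such that*
$$\min_yd^{\pi_0}(y)\ge M^{-180\,b\log_2S}\,\eta^{\nu(1+\log_bS)}.$$

*Proof.* *Step 1: layers.* Apply Lemma 3 with $m=1$, so that $J\le4\log_2S$. The cells partition $\mathcal S\setminus\{o\}$. Let $\sigma$ agree with $\sigma_k$ on $C_k$, and choose $\sigma(o)$ arbitrarily. All path weights below refer to $\sigma$. Each link $x\to y$ has $g_{\mathcal S}(x,a;y)\ge M^{-7}$ for some $a$.

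Put $\Lambda_0=\{o\}$. For $j\ge1$, let $\Omega_j$ be the complement of $\Lambda_0\cup\dots\cup\Lambda_{j-1}$. For each $x\notin\Omega_j$ and each $a$, apply Lemma 2 to $\Omega_j$ with $\theta=M^{-10}$, and call the result $F_j(x,a)$. Let $\Lambda_j$ be the union of these sets.

Suppose a link goes from outside $\Omega_j$ to $y\in\Omega_j$. By (6) and (7), some pair $(x,a)$ with $x\notin\Omega_j$ has $g_{\Omega_j}(x,a;y)\ge M^{-8}$. So $y\in\Lambda_j$. By induction along links, $\Lambda_0,\dots,\Lambda_J$ partition $\mathcal S$.

*Step 2: groups.* Define $\pi_0$ as follows.

> **Algorithm 1** Selection of the uniformly randomizing states
>
> **Initialization:** $w(s)=1$ for all $s$
>
> 1: **for** $j=J,\dots,1$, **while** $\Lambda_j$ has ungrouped states **do**
>
> 2: Choose $(x,a)$ so that the ungrouped part $G$ of $F_j(x,a)$ has the largest sum $w(G)=\sum_{y\in G}w(y)$
>
> 3: Make $G$ a group with entry $(x,a)$, and set $W(y)=w(G)$ for $y\in G$
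>
> 4: Add $w(G)$ to $w(x)$
>
> 5: **end for**
>
> 6: $U=\{y\ne o:w(y)\ge W(y)/b\}$
>
> **Output:** $\pi_0(\cdot|s)=\mathsf u$ for $s\in U$, and $\pi_0(\cdot|s)=q_{\sigma(s),\eta}$ otherwise

Regard the entry state of a group as the parent of its members. Parents lie in earlier layers, and $w(y)$ counts the descendants of $y$, including $y$. Hence $1\le W(y)\le S$.

Fix $y\in\Lambda_j$ with $j\ge1$, and let $(x,a)$ be the entry of its group. Put
$$F=F_j(x,a),\qquad Z=\{z\in F:W(z)>2W(y)\}.$$
We claim that
$$|(U\cap F)\setminus Z|\le2b.\tag{9}$$
Within a layer, the sums $w(G)$ of successive groups do not increase. Just before the first group with sum at most $2W(y)$ is formed, the ungrouped part of $F$ is $F\setminus Z$. The greedy rule then gives $w(F\setminus Z)\le2W(y)$.

Every $z\in F$ is grouped no later than $y$, so $W(z)\ge W(y)$. Each $z\in U\cap F$ thus has $w(z)\ge W(y)/b$. This proves (9).

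*Step 3: crossing $F$.* Write $d=d^{\pi_0}$. We show that every nonempty $V\subseteq F$ satisfies
$$\max_{v\in V}d(v)\ge M^{-14}\min\Big\{d(x)\pi_0(a|x),\ \min_{z\in(U\cap F)\setminus V}d(z)\Big\},\tag{10}$$
where an empty minimum is infinite.

Choose $v\in V$. The paths counted by $g_F(x,a;v)$ have total weight at least $M^{-10}$. Cut each one at its first visit to $V$. Cut it also at its last earlier visit to $U\cap F$, or at time zero if there is none. The middle piece starts with a pair $(z,a')$, which is either $(x,a)$ or $(z,\sigma(z))$ with $z\in(U\cap F)\setminus V$. It ends in $V$, and its intermediate states lie in $F\setminus(U\cup V)$.

By (6), the initial pieces and the final pieces each contribute a factor of at most $M$. So for some $(z,a')$, the possible middle pieces have total weight at least $M^{-12}$.

Outside $U$, the policy $\pi_0$ follows $\sigma$ with probability at least $\alpha$. Since $\beta=\alpha^2$, the $\alpha$-discounted probability of a middle piece is at least $\pi_0(a'|z)$ times its weight. A middle piece never revisits $z$, so appending these pieces to paths from $o$ to $z$ produces distinct paths. Therefore
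$$\sum_{v\in V}d(v)\ge M^{-12}d(z)\pi_0(a'|z).$$
Now $|V|\le M$, and $\pi_0(a'|z)=1/A\ge1/M$ for $z\in U$. This gives (10).

List the states of $\{y\}\cup((U\cap F)\setminus Z)$ in increasing order of $d$. By (9), there are at most $2b+1$ of them. Applying (10) to each initial segment of the list, starting with the longest, yields
$$d(y)\ge M^{-14(2b+1)}\min\Big\{d(x)\pi_0(a|x),\ \min_{z\in Z}d(z)\Big\}.\tag{11}$$

*Step 4: tracing back to $o$.* Move from $y$ to a state attaining the minimum in (11), and repeat. Apart from the factor $M^{-14(2b+1)}$, the possible moves are these.

| Destination | Layer | Effect on $W$ | Further factor |
|---|---|---|---|
| $z\in Z$ | same | more than doubles | $1$ |
| $x\in U$ | earlier | does not decrease | $1/A$ |
| $x\notin U$, $x\ne o$ | earlier | grows by a factor above $b$ | at least $\eta^\nu/A$ |
| $x=o$ | earlier | process ends | at least $\eta^\nu/A$ |

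The second row uses $W(x)\ge w(x)\ge W(y)$. The third uses $W(x)>b\,w(x)\ge bW(y)$.

Since $1\le W\le S$, there are at most $\log_2S+J\le5\log_2S$ moves. At most $1+\log_bS$ of them incur the factor $\eta^\nu$. Finally, $M^{-14(2b+1)}/A\ge M^{-36b}$ for $b\ge2$, and $d(o)\ge1$. □

The policy $\pi_0$ may take exponentially long to return to $o$, so its stationary distribution can still be very uneven. We correct this by letting each state steer toward $o$ when its own stationary probability is large.

**Lemma 5** (Returning)**.** *Let $\mathcal C$ be a path-connected set of action distributions, all of whose entries are at least $\phi>0$. Suppose that each joint action has probability at least $\alpha$ under some member of $\mathcal C$. If $\pi_0$ is a stationary policy with values in $\mathcal C$, then some stationary policy with values in $\mathcal C$ has*
$$\mu_{\min}\ge M^{-4}\phi^2\min_yd^{\pi_0}(y).$$

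*Proof.* Put $\theta=M^{-3}$. For each $s$, choose a continuous map $c_s:[0,1]\to\mathcal C$ such that

- $c_s(t)=\pi_0(\cdot|s)$ for $t\le\theta$;
- $c_s(t)$ gives probability at least $\alpha$ to $\sigma_o(s)$ for $t\ge2\theta$.

For a distribution $\mu$ on $\mathcal S$, let $\pi_\mu(\cdot|s)=c_s(\mu(s))$. The map $\mu\mapsto\mu P_{\pi_\mu}$ is continuous, where $P_\pi$ denotes the state transition matrix of $\pi$. By Brouwer's theorem it has a fixed point $\mu$. Put $\pi=\pi_\mu$. Every action has positive probability, so $P_\pi$ is irreducible and $\mu$ is its stationary distribution.

Let $X=\{o\}\cup\{s:\mu(s)<2\theta\}$. By (2), the expected one-step change of $f_o$ from a state outside $X$ is at most $-\alpha+(1-\alpha)D\le-1/2$. From a state in $X$ it is at most $D$. Its average under $\mu$ is zero, so
$$\mu(X)\ge1/(2D+1)\ge1/M.$$
Since $2S\theta<1/M$, this forces $\mu(o)\ge2\theta$.

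Let $Y=\{s:\mu(s)\le\theta\}$. Then $o\notin Y$, and $\pi=\pi_0$ on $Y$. Put $d=d^{\pi_0}$ and $\zeta=\theta\phi/M$. For $x\notin Y$,
$$\mu(x)P_\pi(x,y)\ge\theta\phi P_{\pi_0}(x,y)\ge\zeta\,d(x)P_{\pi_0}(x,y).$$
For $y\in Y$ we have $\mu(y)=(\mu P_\pi)(y)$ and $d(y)\le(dP_{\pi_0})(y)$. So the restriction $e$ of $\mu-\zeta d$ to $Y$ satisfies $e\ge eP_Y$, where $P_Y$ is the restriction of $P_{\pi_0}$ to $Y$.

By irreducibility $P_Y^t\to0$, so $e\ge0$. Outside $Y$ we have $\mu>\theta\ge\zeta d$. Thus $\mu\ge\zeta d$ everywhere, and $\mu(s)\pi(a|s)\ge\zeta\phi\,d(s)$. □

*Proof of Theorem 4a.* Take $\mathcal C=\{q_{a,t}:a\text{ a joint action},\ \eta\le t\le1\}$. Its members are local, and it is path-connected through $\mathsf u$. Apply Lemmas 4 and 5 with $\phi=\eta^\nu/A$. They give
$$\mu_{\min}\ge M^{-6-180\,b\log_2S}\,\eta^{\nu(3+\log_bS)}.\qquad\square$$

*Proof of Theorem 4b.* Apply Lemma 3 with $m=L-1$. Consider an auxiliary controller that remembers a label $k$. At a state $s\in C_k$, with probability $\alpha$ it keeps its label and plays $\sigma_k(s)$. In all other cases it *refreshes*: it plays an action from $\mathsf u$ and independently draws a uniform new label. Let $d$ be its $\alpha$-discounted occupancy from $o$.

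Consider a link $x\to y$ with label $k$. At each visit to $x$, the controller refreshes, plays $\sigma_k(x)$ and draws $k$ with probability at least $M^{-3}$. Splitting trajectories at their last refresh gives
$$d(y)\ge M^{-3}d(x)\,g^{\sigma_k}_{C_k}(x,\sigma_k(x);y)\ge M^{-10}d(x).$$
Hence $\min_yd(y)\ge M^{-10J}$.

Let $d(s,a)$ be the controller's discounted state-action occupancy, and set $\pi_0(a|s)=d(s,a)/d(s)$. Then $d=\delta_o+\alpha\,dP_{\pi_0}$. This equation has a unique solution, so $d^{\pi_0}=d$.

Let $\mathcal C$ consist of the mixtures of $\mathsf u$ and at most $L-1$ point masses in which $\mathsf u$ has weight at least $1-\alpha$. The policy $\pi_0$ takes values in $\mathcal C$. Each member of $\mathcal C$ is a mixture of at most $L$ local distributions, and is joined to $\mathsf u$ by a segment in $\mathcal C$. Lemma 5 with $\phi=M^{-2}$ gives $\mu_{\min}\ge M^{-10J-8}$. □

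### 3.4. Proof of Theorem 2

We first convert coverage into a sample bound by a standard plug-in argument.

**Lemma 6.** *Let Assumption 2 hold, and put $n_0=\lceil\ln(16SA)/((1-\gamma)^4\epsilon^2)\rceil$. Under any stationary policy with $\mu_{\min}>0$, a trajectory of length $T\ge8n_0S^3AD/\mu_{\min}$ suffices to estimate $Q^*$ within $\epsilon$ with probability at least $3/4$. The estimator does not use $\hat p$.*

*Proof.* By Kac's formula, a transition $(s,a,s')$ has mean recurrence time $1/(\mu(s,a)\hat p(s'|s,a))$. This also bounds the expected wait for that transition when starting from $s$. Likewise, the expected wait for $(k,a)$ from $k$ is at most $1/\mu_{\min}$.

By (2), each $s\ne k$ has a successor $s'$ with $f_k(s')<f_k(s)$ and $\hat p(s'|s,\sigma_k(s))\ge1/(SD)$. At most $S-1$ such transitions lead to $k$. So from any state, any given pair is played within expected time $S^2D/\mu_{\min}$. By Markov's inequality, all pairs are played $n_0$ times by time $T$ with probability at least $7/8$.

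The agents then flood their reward tables to obtain $\bar r$. They solve (1) with the empirical kernel $\tilde p$ formed from the first $n_0$ transitions out of each pair. On the infinite trajectory, these transitions are i.i.d. for each pair. The operator in (1) is a $\gamma$-contraction, so Hoeffding's inequality gives, with probability at least $7/8$,
$$\|\hat Q-Q^*\|_\infty\le\frac{\|(\tilde p-\hat p)V^*\|_\infty}{1-\gamma}\le\frac1{(1-\gamma)^2}\sqrt{\frac{\ln(16SA)}{2n_0}}\le\epsilon.\qquad\square$$

Under the hypotheses of Theorem 2, we have $M=4D$ and $K\ge\sqrt D$. The sample size in Lemma 6 is $D^{O(1)}/\mu_{\min}$.

*Part a.* Every stationary policy belongs to $\Pi_1$. For each $(s,a)$, play $a$ at $s$ and then follow $\sigma_s$ until the state is $s$ again. The expected visit counts form an invariant state-action measure, with mass one at $(s,a)$ and total mass at most $D+1$. The normalized sum of these measures is stationary for the policy it induces. That policy has $\mu_{\min}\ge1/(SA(D+1))$.

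*Part b.* For the upper bound, take $b=2\sqrt\nu$ in Theorem 4a. The exponent of $D$ is
$$O\big(\sqrt\nu\log S+\nu+\nu\log S/\log2\nu\big),$$
and the last term dominates because $S\ge4\nu$.

For the lower bound, take $n=\lfloor\nu\rfloor$ and $h=\lfloor\log_{n+1}(S/2)\rfloor\ge1$ in Theorem 3a. Then $h\ge\log S/(4\log2\nu)$ and $1-(1-1/\nu)^n\ge1-e^{-1/2}$. The factor $1/2$ in Theorem 3 is absorbed because $K^\kappa\ge\sqrt D\ge16$.

For the leading constant, note that $N\le\log_2A\le\log_2D$. In the stated limit, both $K$ and $4DN$ are therefore $D^{1+o(1)}$. Taking $b=\nu/\ln^2\nu$ gives the upper exponent $(1+o(1))\nu\log S/\log\nu$. Taking $n=\lceil\nu\ln\nu\rceil$ and $h=\lfloor\log_{n+1}(S/2)\rfloor$ gives
$$\kappa\ge h(\nu-1)=(1-o(1))\,\nu\log S/\log\nu.$$

*Part c.* Combine Theorem 4b and Lemma 6 with Theorem 3b for $h=\lfloor\log_{L+1}(S/2)\rfloor\ge1$. □

## 4. NUMERICAL EXAMPLE

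We evaluate Theorem 3a for $N=12$ agents with binary actions and $S=2^{13}$ states. The entries come from the formula, not from simulation. In each row, some kernel forces $1/\mu_{\min}\ge(D/(NS))^\kappa$ for every policy in $\Pi_1$.

| Network | $\rho$ | $\nu$ | $(n,h)$ | $\kappa$ is at least |
|---|---|---|---|---|
| Any, as in [1] | 0 | 12 | (15, 3) | 26.2 |
| Ring | 1 | 4 | (3, 6) | 13.8 |
| Any connected 3-regular graph | 1 | 3 | (3, 6) | 12.6 |
| Complete graph minus a perfect matching | 1 | 12/11 | (1, 12) | 12 |

By contrast, a star with $\rho=1$ attains $1/\mu_{\min}\le SA(D+1)$ on every kernel. It has 11 edges, while the last network in the table has 60. Every $d$-regular graph has $\nu=N/(d+1)$ for $\rho=1$. Among such graphs, the order of the exponent does not depend on the spectral gap that controls consensus.

## 5. CONCLUSION

We determined the worst-case exponent of learning from a memoryless decentralized behavior policy, in the parameter ranges of Theorem 2. It is governed by the fractional domination number, and equals $\Theta(N\log S/\log N)$ in the model of [1]. Agreement with a centralized bound written in terms of $\mu_{\min}$ can therefore conceal a superpolynomial loss.

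The memoryless restriction is essential. Agents who distribute random bits in advance and store them can execute any centralized behavior policy. Removing the loss thus requires changing how the data are collected. Two questions remain open: the leading constant for a fixed $\nu$, and the value of a shared signal when agents have at most $L$ actions.

## 6. REFERENCES

[1] Anonymous, "Data-driven robust multi-agent reinforcement learning," manuscript for the *IEEE International Workshop on Machine Learning for Signal Processing*, 2022.

[2] Y. Wang and S. Zou, "Online robust reinforcement learning with model uncertainty," in *Proc. NeurIPS*, 2021.

[3] H.-D. Lim and D. Lee, "A finite-time analysis of distributed Q-learning," arXiv:2405.14078, 2024.

[4] Y. Peng, "Hitting-time bounds for asynchronous Q-learning," arXiv:2610.13901, 2026.

[5] Y. Jiao and G. Li, "Provably efficient Q-learning for robust reinforcement learning," arXiv:2610.35656, 2026.

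[6] Y. Jiao and G. Li, "Minimax-optimal multi-agent robust reinforcement learning," arXiv:2412.19873, 2024.

[7] D. S. Bernstein, C. Amato, E. A. Hansen, and S. Zilberstein, "Policy iteration for decentralized control of Markov decision processes," *Journal of Artificial Intelligence Research*, vol. 34, 2009.

[8] L. Brice, T. A. Henzinger, A. Montaseri, A. Shafiee, and K. S. Thejaswini, "Randomise alone, reach as a team," arXiv:2603.07094, 2026.

[9] E. Hazan, S. Kakade, K. Singh, and A. Van Soest, "Provably efficient maximum entropy exploration," in *Proc. ICML*, 2019.

[10] P. Amortila, D. J. Foster, and A. Krishnamurthy, "Scalable online exploration via coverability," arXiv:2403.06571, 2024.

[11] H. Finner, "A generalization of Hölder's inequality and some probability inequalities," *Annals of Probability*, vol. 20, no. 4, 1992.

[12] M.-O. Renou, Y. Wang, S. Boreiri, S. Beigi, N. Gisin, and N. Brunner, "Limits on correlations in networks for quantum and no-signaling resources," *Physical Review Letters*, vol. 123, 070403, 2019.

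[13] E. Cohen, "Size-estimation framework with applications to transitive closure and reachability," *Journal of Computer and System Sciences*, vol. 55, no. 3, 1997.

[14] D. D. Sleator and R. E. Tarjan, "A data structure for dynamic trees," *Journal of Computer and System Sciences*, vol. 26, no. 3, 1983.
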